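# Lifted Facets and Convex Hulls for Problems with Overlapping Additive Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single node flow set with additive variable upper bounds, in which one binary variable may add capacity to several arcs. Installed capacities are assumed nonnegative. For arbitrary capacities and overlaps, and under a feasibility condition around a reference point, we give necessary and sufficient conditions for additive flow cover and packing inequalities, written with net coefficients, to define facets of a restriction of the set. Under an explicit condition on the fixed variables, we then determine all facets obtained by lifting. When each variable adds at most two integer units of capacity, in one of three patterns, we give a complete linear description of the convex hull. This also describes the single-commodity, single-module bidirected cut-set polyhedron.

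## 1 Introduction

Flow cover inequalities go back to Padberg et al. [9] and Van Roy and Wolsey [13], who derived them for a node at which every arc has its own binary variable. Atamtürk, Nemhauser and Savelsbergh [4] extended them to the set $P$ of points $(x,y)\in\{0,1\}^N\times\mathbb R^M_+$ satisfying

$$\sum_{i\in M^+}y_i-\sum_{i\in M^-}y_i\le b,\tag{1}$$

$$y_i\le c_i(x):=u_i+\sum_{j\in N}a_{ij}x_j,\qquad i\in M=M^+\cup M^-.\tag{2}$$

We call $j\in N$ a *module*, and say that it *serves* arc $i$ if $a_{ij}>0$. The bounds (2) overlap when a module serves several arcs. For example, a ring passes through a node on two arcs, and a bidirected link serves an inflow arc and an outflow arc.

The main result of [4] lifts additive flow cover and packing inequalities from a restriction of $P$ to facets of $conv(P)$ (Propositions 6–9; numbers refer to the conference version). It rests on sufficient conditions that forbid overlaps between the two sides of the cover. It also needs a full-dimensional restriction, so one cannot fix to zero all modules of an arc with $u_i=0$.

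For arcs with one private variable each, Gu et al. [6] lift flows together with their binary variables, Shebalov and Klabjan [12] treat more general bounds, and Atamtürk [1] gives exact facet conditions for flow packs. Marchand and Wolsey [8] and Louveaux and Wolsey [7] obtain such inequalities from a knapsack set with one continuous variable. Convex hulls are known for equal capacities without overlap: see [9] for inflow arcs, Wolsey and Yaman [15] for inflow and outflow arcs, and [2] for directed cut sets. For bidirected cut sets, Raack et al. [10] found further facets and showed that flow-cutset inequalities do not suffice. We know of no earlier complete description of that polyhedron.

We prove the following for $u\ge0$.

1. Under the feasibility condition (A.3), we give necessary and sufficient facet conditions on the restriction, for any pattern of overlaps (Proposition 1).
2. Under the further condition (A.5), the liftings of such a facet that define facets of $conv(P)$ are exactly the vertices of an explicit polyhedron (Proposition 3). The restriction may force flows to zero. The setting of [4] is a case in which there is a single vertex.
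3. For the three patterns of modules in Proposition 5, which include rings and bidirected links of a common size, two families of inequalities give $conv(P)$.

Section 2 treats arbitrary capacities, and Section 3 contains the convex hull results.

## 2 Valid Inequalities

For a vector $w$ we write $w(S)=\sum_{i\in S}w_i$. Let $a_j(S)=\sum_{i\in S}a_{ij}$ and $c_S=\sum_{i\in S}c_i$, and let $N(S)$ be the set of modules serving an arc of $S$. Arc $i$ is *open* at $x$ if $c_i(x)>0$. Throughout, $M\neq\emptyset$ and

(A.1) $a_{ij}\ge0$, $u_i\ge 0$, and no $c_i$ is identically zero.

Put $f_i=y_i$ for $i\in M^+$, $f_i=c_i(x)-y_i$ for $i\in M^-$, and $\beta(x)=b+c_{M^-}(x)$. This invertible affine substitution turns the constraints into

$$f(M)\le\beta(x),\qquad 0\le f_i\le c_i(x),\quad i\in M.\tag{3}$$

The *excess* of $S\subseteq M$ is $e_S(x)=c_S(x)-\beta(x)$. In it $x_j$ has the *net coefficient* $d_j(S)=a_j(S)-a_j(M^-)$.

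### 2.1 Additive Flow Cover and Packing Inequalities

Choose $S\subseteq M$ and $x^*\in\{0,1\}^N$ with $e_S(x^*)=\varepsilon\lambda$, where $\lambda>0$. The pair is a *cover* if $\varepsilon=1$ and a *packing* if $\varepsilon=-1$. Let $z_j=x_j$ if $x_j^*=0$ and $z_j=1-x_j$ otherwise. Module $j$ is *flipped* if $z_j=1$, and $x^j$ denotes $x^*$ with $j$ flipped. Define $\delta$ by

$$\varepsilon e_S(x)=\lambda+\sum_{j\in N}\delta_jz_j .$$

For $F\subseteq N$, let $P_F$ consist of the points of $P$ with $z_j=0$ for all $j\in F$. Let $R$ be the set of arcs whose capacity is zero whenever $z_F=0$. The modules in $B=\{j\notin F:|\delta_j|>\lambda\}$ are *large*. In the rest of Section 2 we assume:

(A.2) For $j\notin F$ we have $\delta_j\le0$, and $x_j^*=1$ if $\delta_j=0$.

(A.3) $\beta(x^*)>0$, and $\beta(x^j)\ge0$ for all $j\notin F$.

(A.4) $S\cap R=\emptyset$ and $B\ne\emptyset$.

These imply $S\neq\emptyset$. Define

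$$\sigma=\begin{cases}c_S(x)-f(S)&\text{for a cover,}\\ \beta(x)-f(S)-f(R)&\text{for a packing.}\end{cases}$$

By (3), every point of $P$ satisfies

$$\sigma\ge\Big(\lambda+\sum_{j\in N}\delta_jz_j+\varepsilon f(R)\Big)^+.\tag{4}$$

The *additive flow cover (packing) inequality* with net coefficients is

$$\sigma\ge\lambda-\sum_{j\notin F}\min\{|\delta_j|,\lambda\}z_j.\tag{5}$$

If $B$ were empty, (5) would already follow from (3) on $P_F$.

Let $H$ be the set of arcs that are open at $x^*$ or are served by some $j\notin F$ with $|\delta_j|<\lambda$. For $j\in B$, let $H_j$ be the set of arcs open at $x^j$. A family of subsets *connects* $S$ if every partition of $S$ into two nonempty parts has a member of the family meeting both parts.

**Proposition 1.** *Under (A.1)–(A.4), inequality (5) is valid for $P_F$.*

1. *For a cover, it is facet-defining for $conv(P_F)$ if and only if $S\subseteq H$ and $M\setminus(S\cup R)\subseteq\bigcup_{j\in B}H_j$.*
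2. *For a packing, it is facet-defining for $conv(P_F)$ if and only if $M\setminus(S\cup R)\subseteq H$ and the sets $S\cap H_j$ with $j\in B$ and $\beta(x^j)>0$ connect $S$.*

*Proof.* We work in the variables $x_j$, $j\notin F$, and $f_i$, $i\notin R$. In this space $P_F$ is full-dimensional. Indeed, it contains $(x^*,0)$ and all $(x^j,0)$, and each arc outside $R$ is open at $x^*$ or at some $x^j\ge x^*$, where $\beta>0$.

Validity follows from

$$\sigma\ge\Big(\lambda-\sum_{j\notin F}|\delta_j|z_j\Big)^+\ge\lambda-\sum_{j\notin F}\min\{|\delta_j|,\lambda\}z_j.$$

The first inequality is tight exactly when $f(S)=\min\{c_S(x),\beta(x)\}$. The second is tight exactly when $x$ is of one of two types.

- *Type I:* $\sum_j|\delta_j|z_j\le\lambda$. Then $\varepsilon e_S(x)\ge0$. If this is strict, all open arcs lie in $H$.
- *Type II:* one large module $j$ is flipped, and every other flipped module has $\delta$-value zero. Then $\varepsilon e_S(x)=\lambda-|\delta_j|<0$. Also $x\le x^j$ by (A.2), so all open arcs lie in $H_j$.

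Let $G_0$ be the face defined by (5). On $G_0$, the condition $e_S(x)\ge0$ forces $f_i=0$ for $i\notin S$, and $e_S(x)\le0$ forces $f_i=c_i(x)$ for $i\in S$.

*Necessity.* In each case we find an equation on $G_0$ that is not a multiple of the equation of (5).

If the condition on $M\setminus(S\cup R)$ fails at $i$, then $i$ is closed at all points of $G_0$ with $e_S<0$. Hence $f_i=0$ on $G_0$.

For a cover, an arc $i\in S\setminus H$ is closed at all points of $G_0$ with $e_S>0$. Hence $f_i=c_i(x)$ on $G_0$. This equation is new because $c_S(x^*)>0$ gives $S\ne\{i\}$.

For a packing, let $(A,A')$ be a partition of $S$ showing that the sets do not connect $S$. Consider $c_A(x)-f(A)$ on $G_0$. It vanishes at type I points. At a type II point with large module $j$ there are three cases.

- If $\beta(x^j)>0$ and $S\cap H_j\subseteq A$, it equals $e_S(x)=|\delta_j|-\lambda$.
- If $\beta(x^j)>0$ and $S\cap H_j\subseteq A'$, it equals $0$.
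- If $\beta(x^j)=0$, then $\beta(x)=0$, $f=0$ and $c_S(x)=c_S(x^j)$. Since $x\le x^j$, it equals $c_A(x^j)$.

The value depends only on $j$. Thus on $G_0$ the function $c_A(x)-f(A)$ is a linear combination of the $z_j$, $j\in B$, which is the required equation.

*Sufficiency.* Let $\pi\cdot f=\ell(x)$ hold on $G_0$, with $\ell$ affine. By (A.3), $x^*$ and all $x^j$, $j\notin F$, extend to points of $G_0$. Every arc of $H$ is open at $x^*$ or at some $x^j\ge x^*$ with $\varepsilon e_S(x^j)>0$.

By hypothesis, each $i\notin S\cup R$ is open at one of these points with $e_S<0$. There $f_i$ can be varied alone within $G_0$, so $\pi_i=0$.

At such a point with $e_S>0$ and $\beta>0$, flow can be shifted within $G_0$ between any two open arcs of $S$. So $\pi$ is constant on these arcs. For a packing, connectivity makes $\pi$ constant on $S$. For a cover the same holds, because $S\subseteq H$ and the points $x^j\ge x^*$ all keep open an arc of $S$ that is open at $x^*$.

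After subtracting a multiple of the equation of (5), we may take $\pi=0$. Then $\ell$ vanishes at $x^*$ and at all $x^j$, so $\ell=0$. □

*Remark 1.* The condition on arcs outside $S$ is needed even for inflow arcs. Take $y_1+y_2\le6$, $y_1\le10x_1$, $y_2\le5x_1$. The cover inequality $y_1\le6x_1$ satisfies the five conditions of [4, Proposition 3]. It is not facet-defining, since $y_2=0$ on its face.

### 2.2 Generalized Additive Flow Cover and Packing Inequalities

Let $v_1\ge\dots\ge v_r$ be the numbers $|\delta_j|$, $j\in B$. For integers $k\ge0$ put $W_k=\sum_{h\le\min\{k,r\}}(v_h-\lambda)$, and define

$$\varphi(t)=\max_{k\ge0}\ \min\{k\lambda,\ t-W_k\}.\tag{6}$$

On $\mathbb R_+$ this is the piecewise linear lifting function known from [4,6,8]. We include a short proof of the properties we need. Let $h(t)$ be the least $h\in\{0,\dots,r\}$ with $t\le W_h+h\lambda$, or $r$ if there is none.

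**Lemma 1.** *The function $\varphi$ is superadditive and $\varphi(0)=0$. For $0\le h\le r$,*

$$\varphi(t)\le\max\{(h-1)\lambda,\ t-W_h\},$$

*with equality if $t\ge-\lambda$ and $h=h(t)$.*

*Proof.* The increments of $W$ are nonnegative and nonincreasing, so $W_{k+k'}\le W_k+W_{k'}$. Adding maximizers in (6) for two arguments gives superadditivity.

For the bound, use the first term of the minimum when $k<h$ and the second when $k\ge h$. If $t\le0$, then $\varphi(t)=t$, which settles equality for $h(t)=0$. If $h=h(t)\ge1$, the choice $k=h-1$ gives $\varphi(t)\ge(h-1)\lambda$. The choice $k=h$, or a large $k$ when $t>W_r+r\lambda$, gives $\varphi(t)\ge t-W_h$. □

Every inequality that reduces to (5) when $z_F=0$ and $f_R=0$ has the form

$$\sigma\ge\lambda-\sum_{j\notin F}\min\{|\delta_j|,\lambda\}z_j+\sum_{j\in F}\alpha_jz_j+\sum_{i\in R}\pi_if_i.\tag{7}$$

Superadditive lifting [3,6,14] treats disjoint blocks of variables separately. Here overlaps may tie all of $F$ and $R$ into one block, so we split each flow among the modules that carry it. For $j\in F$ let $Q_j=\{g\in\mathbb R^R:0\le g_i\le a_{ij}\}$, and define

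$$\Pi=\{(\alpha,\pi):\ \alpha_j+\pi\cdot g\le\varphi(\delta_j+\varepsilon g(R))\ \text{ for all } j\in F,\ g\in Q_j\}.$$

This is a polyhedron, because the linear pieces of $\varphi$ divide each $Q_j$ into finitely many polytopes.

**Proposition 2.** *Under (A.1)–(A.4), inequality (7) is valid for $P$ for every $(\alpha,\pi)\in\Pi$.*

*Proof.* Let $(x,f)\in P$ and $Z=\{j\in F:z_j=1\}$. An arc $i\in R$ has $u_i=0$ and is served only by modules $j\in F$ with $x_j^*=0$. Hence $f_R=\sum_{j\in Z}g^j$ for some $g^j\in Q_j$. Put $t=\sum_{j\in Z}(\delta_j+\varepsilon g^j(R))$. By superadditivity, the last two sums in (7) total at most $\varphi(t)$.

Suppose $h$ large modules are flipped. Let $v_0$ be the sum of $|\delta_j|$ over the other flipped modules outside $F$. By (4), $\sigma\ge(\lambda+t-W_h-h\lambda-v_0)^+$. Therefore

$$\sigma-\lambda+h\lambda+v_0\ge\max\{(h-1)\lambda,\ t-W_h\}\ge\varphi(t).\qquad\square$$

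For the converse, let $x^{j,t}$ be obtained from $x^*$ by flipping $j$ and the large modules belonging to $v_1,\dots,v_{h(t)}$. We assume:

(A.5) For all $j\in F$ and $g\in Q_j$, the number $t=\delta_j+\varepsilon g(R)$ satisfies $t\ge-\lambda$ and $\beta(x^{j,t})\ge g(R)$.

**Proposition 3.** *Assume (A.1)–(A.5). Then (7) is valid for $P$ if and only if $(\alpha,\pi)\in\Pi$. If also the conditions of Proposition 1 hold, then (7) is facet-defining for $conv(P)$ if and only if $(\alpha,\pi)$ is a vertex of $\Pi$. For $R=\emptyset$, the only vertex is $\alpha_j=\varphi(\delta_j)$, $j\in F$.*

*Proof.* Given $j\in F$ and $g\in Q_j$, let $t=\delta_j+\varepsilon g(R)$ and $h=h(t)$. Take $x=x^{j,t}$, $f_R=g$, $f(S)=\min\{c_S(x),\beta(x)-g(R)\}$, and $f_i=0$ elsewhere. By (A.5) this gives a point of $P$, at which $\sigma=(\lambda+t-W_h-h\lambda)^+$. By Lemma 1, inequality (7) at this point reads $\alpha_j+\pi\cdot g\le\varphi(t)$. This proves the first claim.

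An equation valid on $P$ holds on $P_F$, so it has the form $\alpha'\cdot z_F+\pi'\cdot f_R=0$. The points just constructed give $\alpha_j'+\pi'\cdot g=0$ for all $j\in F$ and $g\in Q_j$. Hence $(\alpha',\pi')=0$, and $conv(P)$ is full-dimensional.

The rest is the standard argument for simultaneous lifting (cf. Zemel [16]). Let (7) be valid and define the face $G$. Since $G$ contains the facet $G_0$ of $conv(P_F)$, any equation on $G$ is a multiple of the equation of (7) plus one of the form $\alpha'\cdot z_F+\pi'\cdot f_R=0$. So $G$ fails to be a facet exactly when such an equation holds on $G$ with $(\alpha',\pi')\neq0$. As $conv(P)$ is a polytope, this means that both vectors $(\alpha,\pi)\pm\eta(\alpha',\pi')$ give valid inequalities for some $\eta>0$. By the first claim, this says that $(\alpha,\pi)$ is not a vertex of $\Pi$. □

*Remark 2.* The condition $\beta(x^{j,t})\ge g(R)$ in (A.5) holds in each of the following cases.

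(i) $b+u(M^-)\ge a_j(R\cap M^+)$ for all $j\in F$. Indeed, if $x_j^*=1$ then $g=0$. Otherwise $\beta(x^{j,t})\ge b+u(M^-)+a_j(M^-)\ge a_j(R)$.

(ii) The pair is a packing, $x^*_F=0$, $t\ge-\lambda$, and no large module equal to 1 in $x^*$ serves $S$. Indeed, flipping $j$ raises $\beta$ by at least $\delta_j=t+g(R)$. If $h(t)=0$, use $\beta(x^*)\ge\lambda$. Otherwise the first $h(t)-1$ large flips lower $\beta$ by less than $t$, and the last lowers it by at most $\beta(x^*)$, by (A.3).

In particular, if $b+u(M^-)>0$, $F=\{j:\delta_j>0\}$ and $R=\emptyset$, then (A.3) and (A.5) hold whatever the overlaps are.

*Remark 3.* Suppose $u\ge0$ and the standing hypotheses of [4, Section 2.3] hold. In the notation there, take $S=C^+\cup K$. Let $x^*$ vanish exactly on $N(L^-)$ and on the modules fixed in [4], and let $F$ consist of the fixed modules outside $N(L^-)$. Then $R=\emptyset$, $b+u(M^-)>0$, and our $\lambda$ is their $\lambda-\gamma$. Our assumptions hold, and the single vertex of $\Pi$ is their generalized additive flow cover inequality. Packings are recovered in the same way from $S=L^+\cup K$, with $L^+$ in place of $L^-$ and Remark 2(ii).

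The model of [4] also allows $u_i<0$, but then the lifted inequality need not be a facet. Take $y_1+y_2\le7$, $y_1\le10(x_1+x_2-1)$ and $y_2\le1+20x_3$. Lifting the cover facet of the restriction $x_3=0$ by $\varphi$ gives

$$y_1+y_2+6(1-x_1)+6(1-x_2)-12x_3\le7.$$

This is never tight when $x_3=1$.

*Example 1.* Let $y_1+y_2+y_3-y_4\le5/2$, $y_1\le2x_1$, $y_2\le2x_2$ and $y_3,y_4\le x_3$. Take $S=\{1,2\}$, $x^*=(1,1,0)$ and $F=\{3\}$. Then $\lambda=3/2$, $R=\{3,4\}$ and $\delta_3=-1$. The point $(\alpha_3,\pi_3,\pi_4)=(-1,\frac23,\frac23)$ lies in $\Pi$. It is tight for $g=(0,0)$, $(1,\frac12)$ and $(\frac12,1)$, so it is a vertex. Proposition 3 gives the facet

$$6y_1+6y_2+4y_3-4y_4\le9+3x_1+3x_2+2x_3.$$

It lies outside the classes of [4], whose flow coefficients are all $0$ or $\pm1$.

## 3 Convex Hull Results

In this section we keep only (A.1), and measure capacity in a unit for which all $a_{ij}$ are integers. The numbers $b$ and $u_i$ need not be integers.

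### 3.1 Nested and Parity Inequalities

For $S\subseteq M$, possibly empty, write

$$e_S(x)=t_S(x)-\tau_S-\rho_S,\qquad t_S(x)=\sum_jd_j(S)x_j,$$

where $\tau_S\in\mathbb Z$ and $\rho_S\in[0,1)$ are the integer and fractional parts of $b+u(M^-)-u(S)$. Define the affine functions

$$p_S=\frac{c_S(x)-f(S)}{1-\rho_S},\qquad q_S=\frac{\beta(x)-f(S)}{\rho_S}.$$

If $\rho_S=0$, set $q_S=+\infty$, so that inequalities containing $q_S$ are void. The *nested inequalities* are

$$p_S+q_{S'}+x(N(S'\setminus S))\ge1,\qquad S\subseteq S'\subseteq M,\quad \tau_S=\tau_{S'}.\tag{8}$$

For $S=S'$ they are the usual mixed-integer rounding inequalities. Next put

$$D_S(\tau_S)=2p_S-(t_S-\tau_S),\qquad D_S(\tau_S+1)=2q_S-(\tau_S+1-t_S).$$

Let $O_S=\{j:d_j(S)\text{ is odd}\}$. For $T\subseteq O\subseteq N$, let $\Delta(O,T)=\sum_{j\in T}(1-x_j)+x(O\setminus T)$. The *parity inequalities* are

$$D_S(\nu)+\Delta(O_S,T)\ge1,\qquad \nu\in\{\tau_S,\tau_S+1\},\quad T\subseteq O_S,\quad \nu+|T|\text{ odd}.\tag{9}$$

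**Proposition 4.** *For integral $a_{ij}$, inequalities (8) and (9) are valid for $P$.*

*Proof.* On $P$ we have $c_S-f(S)\ge e_S^+$ and $\beta-f(S)\ge(-e_S)^+$. Since $t_S$ is an integer, it follows that

$$p_S\ge(t_S-\tau_S)^+,\qquad q_S\ge(\tau_S+1-t_S)^+.$$

For (8) we may assume $x(N(S'\setminus S))=0$, so that $t_S=t_{S'}$. Then $p_S\ge1$ if $t_S>\tau_S$, and $q_{S'}\ge1$ otherwise.

For (9), note that $D_S(\nu)\ge|t_S-\nu|$. If $\Delta(O_S,T)=0$, then $t_S\equiv|T|\not\equiv\nu\pmod 2$, so $D_S(\nu)\ge1$. □

### 3.2 A Complete Description

**Proposition 5.** *Assume (A.1), let all $a_{ij}$ be integers, and suppose that one of the following holds:*

*(a) $a_j(M^+)+2a_j(M^-)\le2$ for all $j\in N$;*

*(b) $2a_j(M^+)+a_j(M^-)\le2$ for all $j\in N$;*

*(c) $a_j(M^+)\le1$ and $a_j(M^-)\le1$ for all $j\in N$.*

*Then $conv(P)$ is described by (3), $0\le x\le1$, (8) and (9). In case (c), inequalities (9) may be omitted.*

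All three cases allow unit modules on single arcs of either direction. Case (a) also allows modules with one unit on each of two inflow arcs, or two units on one inflow arc. Case (b) does the same for outflow arcs. Case (c) allows directed rings and bidirected links. Any number of modules may serve an arc.

We use the following theorem.

**Theorem** (Edmonds and Johnson [5]; see [11, Chapter 36]). *Let $A$ be an integer matrix in which the absolute values in each column sum to at most 2. Let $h$ and $\kappa\ge0$ be integer vectors. For a set $U$ of rows, let $O(U)$ be the set of columns whose sum over $U$ is odd. The convex hull of the integer solutions of $Aw=h$, $0\le w\le\kappa$, is described by these constraints and the blossom inequalities*

$$w(O(U)\setminus T)+\kappa(T)-w(T)\ge1$$

*for all $U$ and $T\subseteq O(U)$ with $h(U)+\kappa(T)$ odd.*

*Proof of Proposition 5.* Let $(x,f)$ satisfy the listed inequalities, and suppose it violates an inequality $\pi\cdot f+\gamma\cdot x\le\gamma_0$ valid for $P$.

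*Step 1: reduction to a chain.* Setting a coordinate $f_i$ to zero preserves membership in $P$. So we may replace $\pi$ by $\pi^+$ and number the arcs so that $\pi_1\ge\dots\ge\pi_m\ge\pi_{m+1}=0$. For $0\le k\le m$ let $S_k=\{1,\dots,k\}$, and abbreviate the subscript $S_k$ to $k$. Functions written without an argument are evaluated at $(x,f)$. Since $u\ge0$, we have $\tau_0\ge\dots\ge\tau_m$.

It suffices to find a random vector $X\in\{0,1\}^N$ with

$$\mathbb E X=x,\qquad \mathbb E\,[e_k(X)^+]\le c_{S_k}(x)-f(S_k),\quad 0\le k\le m.\tag{10}$$

Indeed, the case $k=0$ gives $\beta(X)\ge0$ almost surely. Filling the arcs in order then gives a point $(X,\tilde f)\in P$ with $\tilde f(S_k)=c_{S_k}(X)-e_k(X)^+$ for all $k$. Hence

$$\mathbb E\,[\pi\cdot\tilde f]=\sum_{k=1}^m(\pi_k-\pi_{k+1})\,\mathbb E\tilde f(S_k)\ge\pi\cdot f,$$

which contradicts the choice of the violated inequality.

*Step 2: a matching system.* Introduce variables $\xi_k,\zeta_k\ge0$ and $0\le\theta_k\le1$, and let $\omega_k$ stand for $\tau_k-\xi_k+\theta_k+\zeta_k$. For $0\le X\le1$ consider the rows

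$$\omega_k-\omega_{k-1}=t_k(X)-t_{k-1}(X),\qquad 1\le k\le m,\tag{11}$$

together with one further row:

- in case (a), $\omega_0=t_0(X)$;
- in case (b), $\omega_m=t_m(X)$;
- in case (c), $\omega_0+\omega_m=t_0(X)+t_m(X)$.

In every case the system is equivalent to $\omega_k=t_k(X)$ for all $k$. Each new variable occurs in at most two rows, with coefficients $\pm1$. The column of $X_j$ has absolute sum $a_j(M)$ in (11). Its entry in the further row has absolute value $a_j(M^-)$, $a_j(M^+)$ or $|a_j(M^+)-a_j(M^-)|$, respectively. By hypothesis, every column therefore has absolute sum at most 2.

Every integer solution satisfies

$$e_k(X)^+=(\theta_k+\zeta_k-\xi_k-\rho_k)^+\le(1-\rho_k)\theta_k+\zeta_k.$$

So (10) follows if the integer hull of the system contains a point with $X=x$ and $(1-\rho_k)\theta_k+\zeta_k=(1-\rho_k)p_k$ for all $k$. These equations and all rows are satisfied by

$$\zeta_k=(1-\rho_k)(p_k-\theta_k),\qquad \xi_k=\beta(x)-f(S_k)-\rho_k(1-\theta_k).$$

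The bounds on the new variables hold exactly when

$$\theta_k\in I_k:=[\max\{0,1-q_k\},\ \min\{1,p_k\}].$$

This interval is nonempty by (3) and by (8) with $S=S'=S_k$.

Give $\xi_k$ and $\zeta_k$ integer upper bounds that exceed all these values by at least 1. Blossom inequalities that use these upper bounds then hold automatically. To write the others, put

$$A_k(\tau_k)=\xi_k+\zeta_k+\theta_k,\qquad A_k(\tau_k+1)=\xi_k+\zeta_k+1-\theta_k.$$

A sum of rows has the form $\sum_k\mu_k(\omega_k-t_k(X))=0$ with integers $\mu_k$. Let $J=\{k:\mu_k\text{ odd}\}$ and $O_J=\{j:\sum_{k\in J}d_j(S_k)\text{ odd}\}$. Each remaining blossom inequality is then one of

$$\sum_{k\in J}A_k(\nu_k)+\Delta(O_J,T)\ge1,\tag{12}$$

where $J\subseteq\{0,\dots,m\}$, $\nu_k\in\{\tau_k,\tau_k+1\}$, $T\subseteq O_J$, and $\sum_{k\in J}\nu_k+|T|$ is odd. In case (c), $\sum_k\mu_k$ is even, and we include in (12) only sets $J$ of even size. The parity condition excludes $J=\emptyset$.

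It remains to choose $\theta_k\in I_k$ satisfying (12). For every $\theta_k\in I_k$,

$$A_k(\nu)\ge|t_k-\nu|,\qquad A_k(\tau_k)+A_k(\tau_k+1)\ge1.\tag{13}$$

As functions of $\theta_k$, the quantities $A_k(\tau_k)$ and $A_k(\tau_k+1)$ have slopes $2\rho_k$ and $-2(1-\rho_k)$. Their maxima $\bar A_k(\nu)$ over $I_k$ are thus attained at the right and left endpoint, respectively. We have

$$\bar A_k(\nu)<1\ \Longrightarrow\ \bar A_k(\nu)=D_k(\nu).\tag{14}$$

For $\nu=\tau_k$, the right endpoint cannot be 1. So $\theta_k=p_k$, $\zeta_k=0$, and $\omega_k=t_k$ gives $\xi_k=\tau_k-t_k+p_k$. For $\nu=\tau_k+1$, the left endpoint cannot be 0. So $\theta_k=1-q_k$, $\xi_k=0$ and $\zeta_k=t_k-\tau_k-1+q_k$. Substitution gives (14).

*Step 3: the maxima $\bar A_k$ satisfy (12).* Suppose not, and take a violated inequality with $|J|$ least. All its terms are less than 1, so (14) applies. The case $|J|=1$ occurs only under (a) or (b), and contradicts (9). So let $k<l$ belong to $J$, and put $O=O_{\{k,l\}}$. Since $a_j(S_l\setminus S_k)\in\{0,1,2\}$,

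$$t_l-t_k\ge x(O),\qquad t_l-t_k+x(O)=2x(N(S_l\setminus S_k)).\tag{15}$$

By (13),

$$\bar A_k(\nu_k)+\bar A_l(\nu_l)\ge(t_l-t_k)+(\nu_k-\nu_l).$$

This rules out $\nu_k>\nu_l$.

Suppose $\nu_k=\nu_l$. Then the two terms total at least $x(O)$. If some $j$ lay in $T\cap O$, the left side of (12) would be at least $x_j+(1-x_j)=1$. Hence $T\cap O=\emptyset$. For $J'=J\setminus\{k,l\}$ we get $T\subseteq O_{J'}=O_J\triangle O$ and

$$\Delta(O_{J'},T)\le\Delta(O_J,T)+x(O).$$

The parity condition is preserved. So $J'$ gives a violated inequality, contrary to minimality.

Thus $\nu_k<\nu_l$ for all $k<l$ in $J$. Since $\tau_l\le\tau_k$, this forces $J=\{k,l\}$, $\nu_k=\tau_k=\tau_l$ and $\nu_l=\tau_l+1$. Then $|T|$ is even, and the left side of (12) equals

$$2p_k+2q_l-1+(t_l-t_k)+\Delta(O,T).$$

If $T\ne\emptyset$, the last two terms total at least $|T|\ge2$. If $T=\emptyset$, then by (15) the expression equals

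$$2\big(p_k+q_l+x(N(S_l\setminus S_k))\big)-1,$$

which is at least 1 by (8). Either way we have a contradiction.

*Step 4: choosing the $\theta_k$.* The two maxima for an index $k$ may be attained at different points of $I_k$. We replace the pairs $(\bar A_k(\tau_k),\bar A_k(\tau_k+1))$, one at a time, by pairs arising from a single $\theta_k$, while preserving (12). By (13), at every stage each pair is nonnegative and has sum at least 1.

Fix the next index $k$. Among the inequalities (12) with $k\in J$ and $\nu_k=\tau_k$, let $L$ be the least current sum of the terms other than that of $k$. Define $L'$ likewise for $\nu_k=\tau_k+1$. An empty minimum is $+\infty$.

We claim that $L+L'\ge1$. Let $(J,\nu,T)$ and $(J',\nu',T')$ attain the two minima. The claim is immediate if some $l\in J\cap J'$ with $l\ne k$ has $\nu_l\ne\nu'_l$. It is also immediate if some $j\in O_J\cap O_{J'}$ lies in exactly one of $T$ and $T'$. Otherwise, consider $J\triangle J'$ with the inherited values $\nu_l$ or $\nu_l'$, and the set $T\triangle T'\subseteq O_{J\triangle J'}$. The two original parity sums are odd. The common indices contribute an even amount, except for $k$, which contributes $2\tau_k+1$. So the new parity sum is odd. In case (c), $|J\triangle J'|$ is even. We thus obtain an inequality (12) whose left side is at most $L+L'$, proving the claim.

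Let $\theta_k$ be the least point of $I_k$ with $A_k(\tau_k)\ge1-L$. It exists because $\bar A_k(\tau_k)\ge1-L$. If it is the left endpoint, then $A_k(\tau_k+1)=\bar A_k(\tau_k+1)\ge1-L'$. Otherwise $A_k(\tau_k)=1-L$, and (13) gives $A_k(\tau_k+1)\ge L\ge1-L'$. So (12) is preserved.

After $m+1$ replacements, all blossom inequalities hold. The Edmonds–Johnson theorem now yields (10). □

### 3.3 Consequences and Limits

*Remark 4.* Suppose $a_j(M)=1$ for all $j$. For $\rho_S>0$, inequality (8) with $S=S'$ is equivalent to each of $p_S\ge t_S-\tau_S$ and $q_S\ge\tau_S+1-t_S$. Since now $x(N(S'\setminus S))=t_{S'}-t_S$, these imply the other nested inequalities. For $u=0$ and one module per arc, we recover the constant capacity single node hulls of [9,15].

**Proposition 6.** *Let $u^+,u^-\ge0$. The convex hull of the bidirected cut set*

$$\{(x,y^+,y^-)\in\mathbb Z_+^E\times\mathbb R_+^E\times\mathbb R_+^E:\ y^+(E)-y^-(E)=b,\ \ y_e^\pm\le u_e^\pm+x_e,\ e\in E\}$$

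*is described by its linear relaxation and the nested inequalities (8).*

*Proof.* The validity proof of (8) applies to nonnegative integer $x$. Conversely, take a point satisfying the stated constraints, and a positive integer $\kappa\ge\max_e x_e$. Replace each $x_e$ by $\kappa$ binary modules, each at value $x_e/\kappa$. The resulting set satisfies (c), and its inequalities (3) and (8) depend only on the sums $x_e$. By Proposition 5, the new point is a convex combination of feasible points. Since (1) is tight at the new point, it is tight at all of them. Summing the copies completes the proof. □

In particular, the additional facets found for this polyhedron by Raack et al. [10] are induced by nested inequalities.

The hypothesis of Proposition 5 cannot be weakened to $a_j(M)\le2$. Example 1 mixes modules of types (a) and (c). There every $\rho_S$ equals $1/2$, so two distinct nonzero $f$-coefficients in a listed inequality have ratio $2:1$. The facet found there has ratio $3:2$. Types (a) and (b) cannot be mixed either.

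*Example 2.* Let $y_1+y_2-y_3-y_4\le1/2$, $y_1\le x_1$, $y_2\le2x_2$ and $y_3,y_4\le x_3$. Consider

$$4y_1+2y_2-2y_3\le2x_1+x_2+2x_3.$$

For $x_2=1$ it follows from $y_1\le x_1$ and $y_1+y_2-y_3\le\frac12+x_3$. For $x_2=0$ it follows from $y_1\le(x_1+x_3)/2$. It is tight at the origin and at the six linearly independent points $(x;y)$

$$(1,0,0;\tfrac12,0,0,0),\quad(0,1,0;0,\tfrac12,0,0),\quad(1,0,1;1,0,0,\tfrac12),$$
$$(1,0,1;1,0,0,1),\quad(0,1,1;0,\tfrac32,0,1),\quad(0,1,1;0,2,\tfrac12,1).$$

So it defines a facet. The only listed inequality with proportional flow coefficients is (8) for $S=\{1\}$ and $S'=\{1,2,3\}$, and it has $3x_3$ in place of $2x_3$.
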